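# Approximations in Bayesian Controlled Markov Chains: an Entropy Bound and a Quasi-Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

## 0. Summary

We study discounted Markov decision processes driven by an external process whose distribution depends on an unknown parameter. The successive approximations of van Hee (1976) may need a depth proportional to $1/(1-\beta)$, and then exponentially many posterior distributions. In section 2 we replace depth by the degree of a polynomial. The approximation of degree $d$ is never worse than van Hee's upper approximation of depth $d$. For rewards in $[0,1]$ its error, multiplied by $1-\beta$, is at most

$$3\sqrt{\frac{(1+h)\,\log\big(3|S||A|d/(1-\beta)\big)}{d}},$$

where $S$ and $A$ are the state and action spaces and $h$ is the entropy of the prior. No identifiability or separation of the parameters is assumed.

In section 3 we compute the value and a nearly optimal strategy, to any fixed normalized accuracy, in time quasi-polynomial in all dimensions of the model and in $1/(1-\beta)$. We also show that the randomized exponential time hypothesis excludes a fully polynomial scheme.

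## 1. Introduction and Preliminaries

We use the model of van Hee (1976), but allow several external processes. The *state space* $S$, *action space* $A$, *outcome space* $E$ and *parameter space* $\Theta$ are finite. The *reward function* $r$ maps $S\times A$ to $[0,1]$; other rewards are handled by rescaling. The discount factor is $\beta\in[0,1)$, and $H:=1/(1-\beta)$.

The parameter $Z$ has *prior distribution* $q$, which we may assume positive. Its entropy is

$$h:=-\sum_\theta q(\theta)\log q(\theta)\le\log|\Theta| .$$

There are $J\ge1$ *external processes* $Y_{i,1},Y_{i,2},\ldots$, for $i=1,\ldots,J$. Given $Z=\theta$ all these variables are independent, and $Y_{i,l}$ has distribution $p_i(\cdot|\theta)$ on $E$. We write $\mathbf E_\theta$ for expectation given $Z=\theta$, and $\mathbb P$, $\mathbf E$ for the mixture over $q$.

A map $\iota:S\times A\to\{0,\ldots,J\}$ says which process is *read*. Let the state be $X_t=s$ and the action $A_t=a$.

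- If $\iota(s,a)=i\ge1$, the first unread value $y$ of process $i$ is shown to the controller, and $X_{t+1}$ has distribution $P(\cdot|s,a,y)$.
- If $\iota(s,a)=0$, nothing is read and $X_{t+1}$ has distribution $P(\cdot|s,a)$.

Van Hee's model is the case $J=1$, $\iota(s,a)=1_B(s)$ with $B\subset S$, after deleting the invisible external values, which have no effect.

A strategy $\pi$ may be randomized and may use the whole visible history. Its return from $X_0=s$ and the *value function* are

$$v(s,q,\pi):=\mathbf E^\pi\sum_{t\ge0}\beta^t r(X_t,A_t),\qquad v(s,q):=\sup_\pi v(s,q,\pi).$$

We write $v(s,\theta)$ if $\theta$ is known, and put $w(s,q):=\sum_\theta q(\theta)v(s,\theta)$.

For $n\in\{0,1,\ldots\}^J$ let $|n|:=\sum_i n_i$, and let $Y^n$ consist of the first $n_i$ values of each process $i$. The *count table* $C_n(i,y)$ records how often process $i$ takes the value $y$ in $Y^n$. The posterior $Q_n(\theta):=\mathbb P[Z=\theta\mid Y^n]$ is a function of $C_n$. Let $e_1,\ldots,e_J$ be the unit vectors and $e_0:=0$.

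Let $\nu_t$ be the vector of numbers of values read before step $t$. Given $Z$ and all external values, the probability of a visible history with $\nu_t=n$ depends only on $Y^n$. Bayes' rule therefore gives:

**1.1.** Given the visible history up to and including $A_t$, with $\nu_t=n$, the parameter and the unread values have the same distribution as they have given $Y^n$.

Let $\tau$ be the first time with $|\nu_\tau|=1$. With $\beta^\infty:=0$, van Hee's operator is

$$(Ug)(s,q):=\sup_\pi\mathbf E^\pi\Big[\sum_{t<\tau}\beta^tr(X_t,A_t)+\beta^\tau g(X_\tau,Q_{\nu_\tau})\Big].$$

This is the value of a finite Markov decision problem. In its optimality equation the continuation value is $g$ after an action that reads, and $Ug$ after one that does not.

Let $F$ be the set of policies $S\to A$ that are optimal for some $\theta$, and put

$$\ell(s,q):=\max_{\mu\in F}v(s,q,\mu),\qquad \varepsilon_0(q):=\tfrac12\min_{\mu\in F}\sum_\theta q(\theta)\max_s\{v(s,\theta)-v(s,\theta,\mu)\}.$$

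The following is the result we improve.

**Theorem 1** (van Hee (1976), theorem 6 with corollaries 7 and 8). Let $J=1$, $B=S$ and $\tilde v:=\frac12(w+\ell)$. Then

$$|v-U^d\tilde v|(s,q)\le\beta^d\,\mathbf E\,\varepsilon_0(Q_d),\qquad 0\le (U^dw-v)(s,q)\le2\beta^d\,\mathbf E\,\varepsilon_0(Q_d).$$

These bounds become small only when discounting or learning has taken effect. Both can be slow (remark 2.8).

## 2. Approximations

Fix a starting state $s_0$, the prior $q$ and an integer $d\ge1$. Put

$$T:=\lceil Hd\rceil,\qquad \Gamma:=HT^J|S|^2|A|,\qquad R:=H\sqrt{T^J|S|}.$$

All sums over $n$ run over $|n|<T$, so over at most $T^J$ vectors.

A *trial function* is a family $u=\{u_n(s)\}$ in which $u_n(s)$ is a function of $C_n$, and $u_n(s)=w(s,Q_n)$ for $|n|\ge T$. With $i=\iota(s,a)$, let $P_n(s'|s,a)$ denote $P(s'|s,a,Y_{i,n_i+1})$ if $i\ge1$, and $P(s'|s,a)$ if $i=0$. Define

**2.1.** $$\varphi^u_n(s,a):=r(s,a)+\beta\,\mathbf E\Big[\sum_{s'}P_n(s'|s,a)\,u_{n+e_i}(s')\Bigm|Y^n\Big]-u_n(s),$$

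**2.2.** $$\Phi(u):=u_0(s_0)+H\sum_{n,s,a}\mathbf E\max\{\varphi^u_n(s,a),0\}.$$

The residual $\varphi_n^u(s,a)$ is again a function of $C_n$. We shall minimize $\Phi$ over the trial functions

**2.3.** $$u_n(s)=\sum_\theta Q_n(\theta)\,f_{n,s,\theta}(C_n),\qquad |n|<T,$$

where each $f_{n,s,\theta}$ is a polynomial of degree at most $d$. We write $\varphi^f$ and $\Phi(f)$ in this case. Two choices of $f_{n,s,\theta}$ that agree almost surely given $Z=\theta$ are identified. The families $f$ then form a Euclidean space with

$$\|f\|^2:=\sum_{n,s,\theta}q(\theta)\,\mathbf E_\theta f_{n,s,\theta}(C_n)^2 .$$

Let $\mathcal B$ be the ball $\|f\|\le R$. The *approximation of degree $d$* is

**2.4.** $$w_d:=\min_{f\in\mathcal B}\Phi(f).$$

Optimizing over a linear family of trial functions goes back to Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003). Penalties for violated inequalities are used by Desai, Farias and Moallemi (2012), and by Soheili, Nadarajah and Yang (2026) to obtain upper bounds in models with an external process. Our contribution is that the family 2.3 has a small error in every model of section 1.

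**Lemma 2.** $v(s_0,q)\le w_d\le(U^dw)(s_0,q)\le H$.

**Proof.** Since $w(s,Q_n)=\mathbf E[v(s,Z)\mid Y^n]$, the residual of the family $w(s,Q_n)$ equals

$$\mathbf E\Big[r(s,a)+\beta\sum_{s'}P_n(s'|s,a)v(s',Z)-v(s,Z)\Bigm|Y^n\Big].$$

This is nonpositive by the optimality equation for each known $\theta$. Hence every trial function has $\varphi_n^u\le0$ for $|n|\ge T$. By 1.1 and telescoping,

$$v(s_0,q,\pi)=u_0(s_0)+\mathbf E^\pi\sum_t\beta^t\varphi^u_{\nu_t}(X_t,A_t).$$

Each residual on the right is at most $\sum_{n,s,a}\max\{\varphi^u_n(s,a),0\}$, whose distribution does not depend on $\pi$. So $v(s_0,q)\le\Phi(u)$.

Now take $u_n(s)=(U^{d-|n|}w)(s,Q_n)$ for $|n|<d$, and $u_n(s)=w(s,Q_n)$ otherwise. These values lie in $[0,H]$. By the optimality equation for $U$ and the preceding paragraph, all residuals are nonpositive. Thus $\Phi(u)=(U^dw)(s_0,q)$.

For a table $c$ with row sums $n$, the indicator of $\{C_n=c\}$ is $\prod_{i,y}\binom{C_n(i,y)}{c(i,y)}$, which has degree $|n|$. We may therefore take $f_{n,s,\theta}=u_n(s)$ for $|n|<d$, and $f_{n,s,\theta}=v(s,\theta)$ otherwise. This $f$ represents $u$ and lies in $\mathcal B$. □

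To bound $w_d$ from above we give the controller one extra observation after every $k$ readings of a process. Lemma 3 shows that he can imitate these observations at little cost. Lemma 4 shows that averaging over them turns any value function into nearly a polynomial.

Fix an integer $k\ge1$. Given $Z$, let $Y'_{i,l}$ be independent copies of the external variables. Form the merged sequences

$$\xi_i:=(Y_{i,1},\ldots,Y_{i,k},\,Y'_{i,1},\,Y_{i,k+1},\ldots,Y_{i,2k},\,Y'_{i,2},\ldots).$$

For given $n$ put $m_i:=n_i+\lfloor n_i/k\rfloor$. Let $\xi^{(n)}$ consist of the first $m_i$ terms of each $\xi_i$, and let $M_n$ be its count table. Note that $\xi^{(n)}$ contains $Y^n$ and no later value of the original processes.

We define a second distribution $\tilde{\mathbb P}$ of $(Z,\xi)$. Under it, $Z$ and the $Y_{i,l}$ are as before. Each extra term $\xi_{i,l}$, where $k+1$ divides $l$, is drawn with fresh randomness from the predictive distribution $\mathbb P[\xi_{i,l}=\cdot\mid\xi_{i,1},\ldots,\xi_{i,l-1}]$. If the conditioning event is $\mathbb P$-null, it is drawn uniformly. The controller can make these draws himself.

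**Lemma 3.** If $g\in[0,H]$ depends on $Z$ and finitely many terms of $\xi$, then

$$|\mathbf Eg-\tilde{\mathbf E}g|\le H\sqrt{\frac{Jh}{2(k+1)}}.$$

**Proof.** Write Ent for entropy, and consider the conditional mutual informations

$$I_{i,l}:=I(Z;\xi_{i,l}\mid\xi_{i,1},\ldots,\xi_{i,l-1})=\operatorname{Ent}(\xi_{i,l}\mid\xi_{i,1},\ldots,\xi_{i,l-1})-\operatorname{Ent}(\xi_{i,1}\mid Z).$$

They are nonincreasing in $l$, because $\xi_i$ is stationary and conditioning reduces entropy. By the chain rule $\sum_lI_{i,l}\le h$.

On finite initial segments the product formulas for $\mathbb P$ and $\tilde{\mathbb P}$ differ only in the factors of the extra terms. The expected logarithm of the ratio of two such factors is $I_{i,l}$. So the relative entropy of $\mathbb P$ with respect to $\tilde{\mathbb P}$ is at most

$$\sum_i\sum_{j\ge1}I_{i,j(k+1)}\le\frac1{k+1}\sum_i\sum_{l\ge1}I_{i,l}\le\frac{Jh}{k+1}.$$

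Pinsker's inequality completes the proof. □

Enlarging a sample by artificial draws is the "sample amplification" of Axelrod et al. (2020, 2022). The entropy argument is of the kind used in correlation rounding, as in Raghavendra and Tan (2012). The next proof uses the method of Dembo, Kagan and Shepp (2001).

**Lemma 4.** Let $d\ge Jk$ and $\delta:=\exp(-(d-Jk)/(4k))$. Let $V\in[0,H]$ be a function of $M_n$. For each $\theta$ there is a polynomial $f$ of degree at most $d$ with

$$\mathbf E_\theta f(C_n)^2\le H^2,\qquad \mathbf E_\theta\big(\mathbf E_\theta[V\mid Y^n]-f(C_n)\big)^2\le H^2\delta^2 .$$

For $n=0$ we can take $f=V$.

**Proof.** Condition on $Z=\theta$. We use the Hoeffding decomposition of a function of independent variables (see Efron and Stein (1981)). It writes $V$ uniquely as a sum of orthogonal terms $V_O$, indexed by sets $O$ of positions in $\xi^{(n)}$. The term $V_O$ depends only on the variables in $O$, and has mean zero in each of them when the others are fixed. Consequently $\mathbf E_\theta[V\mid Y^n]$ is the sum of those $V_O$ for which $O$ contains no extra position.

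Say that $O$ has type $j=(j_1,\ldots,j_J)$ if it has $j_i$ positions in process $i$. Since $V$ is symmetric within each process, all terms of type $j$ are given by one function $g_j$, which has the same symmetry. Let $b_j$ be its second moment. Then

$$\sum_jb_j\prod_i\binom{m_i}{j_i}=\mathbf E_\theta V^2\le H^2 .$$

The terms of type $j$ in $\mathbf E_\theta[V\mid Y^n]$ add up to

$$\sum_cg_j(c)\prod_{i,y}\binom{C_n(i,y)}{c(i,y)},$$

where $c$ runs over the tables with row sums $j$. This is a polynomial of degree at most $|j|$, with second moment $b_j\prod_i\binom{n_i}{j_i}$. Let $f$ be the sum of these polynomials over $|j|\le d$. By orthogonality it suffices to show

$$\prod_i\binom{n_i}{j_i}\Big/\binom{m_i}{j_i}\le\delta^2\qquad\text{if }|j|>d\text{ and all }j_i\le n_i .$$

Every factor is at most 1. If $n_i\ge k$, put $l=\lfloor n_i/k\rfloor\ge1$. Then $m_i\le lk+k-1+l\le2kl$, so $n_i/m_i=1-l/m_i\le e^{-1/(2k)}$. The $i$-th factor is therefore at most $e^{-j_i/(2k)}$. The processes with $n_i<k$ contribute less than $Jk$ to $|j|$. Hence the product is at most $e^{-(d-Jk)/(2k)}$. □

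A *weight* is a family $x=\{x_n(s,a):|n|<T\}$ of functions from count tables with row sums $n$ to $[0,H]$. Evaluating $x_n$ at $C_n$, put

**2.5.** $$L(x,u):=u_0(s_0)+\sum_{n,s,a}\mathbf E\big[x_n(s,a)\varphi^u_n(s,a)\big].$$

Then $\Phi(u)=\max_xL(x,u)$. The function $L(x,f)$ is affine in each argument, and both arguments range over compact convex sets of finite dimension. By the minimax theorem,

**2.6.** $$w_d=\max_x\min_{f\in\mathcal B}L(x,f).$$

Each weight defines a strategy $\pi_x$. The controller draws extra terms as under $\tilde{\mathbb P}$, and so knows $M_n$ whenever $\nu_t=n$. Let $\hat x_n(s,a)$ be the mean of $x_n(s,a)$ over the tables obtained by drawing $n_i$ items without replacement from row $i$ of $M_n$, for each $i$. In state $s$ he chooses $a$ with probability proportional to $\hat x_n(s,a)$. If all these numbers vanish, or if $|n|\ge T$, he chooses uniformly.

**Lemma 5.** If $d\ge Jk$, then every weight $x$ satisfies

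$$v(s_0,q,\pi_x)\ge\min_{f\in\mathcal B}L(x,f)-H\Big(\sqrt{\frac{Jh}{2(k+1)}}+\beta^T+2\Gamma\delta\Big).$$

**Proof.** Apply the same action rule under $\mathbb P$, that is, with genuine extra observations. Stop when $|\nu_t|=T$ and pay the terminal reward $v(X_t,Z)$. By the argument for 1.1, $(X_t,\nu_t,M_{\nu_t})$ is a Markov chain. Let $V_n(s)\in[0,H]$ be its expected discounted return from $(s,n,M_n)$. For $|n|\ge T$ put $V_n(s)=\mathbf E[v(s,Z)\mid\xi^{(n)}]$.

Given $(Z,\xi)$, the expected stopped return is the same function under $\mathbb P$ and $\tilde{\mathbb P}$, and lemma 3 applies to it. The terminal reward contributes at most $H\beta^T$. Hence

**2.7.** $$v(s_0,q,\pi_x)\ge V_0(s_0)-H\sqrt{\frac{Jh}{2(k+1)}}-H\beta^T .$$

For $|n|<T$ and $i=\iota(s,a)$ define the following function of $M_n$:

$$\psi_n(s,a):=r(s,a)+\beta\,\mathbf E\Big[\sum_{s'}P_n(s'|s,a)V_{n+e_i}(s')\Bigm|\xi^{(n)}\Big]-V_n(s).$$

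The one-step equation for the return $V$ gives $\sum_a\hat x_n(s,a)\psi_n(s,a)=0$.

Put $\bar u_n(s):=\mathbf E[V_n(s)\mid Y^n]$. This is a trial function. Since $P_n(s'|s,a)$ is determined by $Y^{n+e_i}$, the tower property gives $\varphi_n^{\bar u}=\mathbf E[\psi_n\mid Y^n]$. Exchangeability within each process gives $\hat x_n=\mathbf E[x_n\mid M_n]$. Therefore

$$\sum_a\mathbf E[x_n(s,a)\varphi^{\bar u}_n(s,a)]=\sum_a\mathbf E[x_n(s,a)\psi_n(s,a)]=\sum_a\mathbf E[\hat x_n(s,a)\psi_n(s,a)]=0 ,$$

and so $L(x,\bar u)=V_0(s_0)$.

Finally,

$$\bar u_n(s)=\sum_\theta Q_n(\theta)\,\mathbf E_\theta[V_n(s)\mid Y^n].$$

For $|n|<T$ replace each conditional expectation by its polynomial from lemma 4. This yields $f\in\mathcal B$ and a trial function $u$ of the form 2.3, with $u_0=\bar u_0$. The identity $\mathbf E[Q_n(\theta)g(C_n)]=q(\theta)\mathbf E_\theta g(C_n)$ shows that $\mathbf E|u_n(s)-\bar u_n(s)|\le H\delta$. By 2.1 we get $\mathbf E|\varphi_n^u(s,a)-\varphi_n^{\bar u}(s,a)|\le2|S|H\delta$. Thus

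$$L(x,f)\le V_0(s_0)+2\Gamma H\delta .$$

Together with 2.7 this proves the lemma. □

We can now state the main result.

**Theorem 6.** For $d\ge1$ put

$$\Lambda:=\log(3|S||A|Hd),\qquad \Delta_d:=3J\sqrt{\frac{(1+h)\Lambda}{d}} .$$

i) We have

$$v(s_0,q)\le w_d\le\min\big\{(U^dw)(s_0,q),\ v(s_0,q)+H\Delta_d\big\}.$$

ii) If $\Delta_d\le1$ and $k:=\lfloor d/(9J\Lambda)\rfloor$, then every weight $x$ satisfies

$$v(s_0,q,\pi_x)\ge\min_{f\in\mathcal B}L(x,f)-H\Delta_d .$$

**Proof.** We start with ii). As $\Lambda\ge1$ and $\Delta_d\le1$, we have $d\ge9$, $k\ge1$ and $d\ge Jk$. From $T\le2Hd$ we get

$$2\Gamma d\le(2Hd)^{J+1}(|S||A|)^2\le e^{2J\Lambda}.$$

Also $(d-Jk)/(4k)\ge(9J\Lambda-J)/4\ge2J\Lambda$. Hence $2\Gamma\delta\le1/d$. Further, $\beta^T\le e^{-d}\le1/d$ and $k+1>d/(9J\Lambda)$. The bracket in lemma 5 is therefore at most

$$\frac{3J}{\sqrt2}\sqrt{\frac{h\Lambda}{d}}+\frac2{3\sqrt d}\le\Delta_d .$$

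For i), lemma 2 leaves only $w_d\le v(s_0,q)+H\Delta_d$ to be shown. If $\Delta_d>1$ this follows from $w_d\le H$. Otherwise apply ii) to a maximizing weight in 2.6. □

**Corollary 7.** In the situation of theorem 1,

$$0\le w_d-v(s_0,q)\le\min\Big\{2\beta^d\,\mathbf E\,\varepsilon_0(Q_d),\ 3H\sqrt{(1+\log|\Theta|)\Lambda/d}\Big\}.$$

The second bound holds for every $B\subset S$.

So the interval known to contain $v(s_0,q)$ is never longer than the one given by theorem 1.

**Remark 2.8.** The gain can be exponential. Let $m\ge2$ and $H=4m$, and let $\theta=(b,j)$ be uniform on $\{0,1\}\times\{1,\ldots,m\}$. One external value is read at every step. With probability $1-\beta$ it is a signal that reveals $b$. Otherwise it is an element of $\{1,\ldots,m\}$, with $j$ twice as likely as each other element.

The state counts up to time $m$, when the controller guesses $b$. From time $m+1$ the system waits for a signal. It is then absorbed, with reward 1 per step if the guess was right. All other rewards are zero.

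A correct guess is worth $g=\beta^{m+2}H/(1+\beta)\ge H/4$ at time 0, and $v=g(1-\beta^m/2)\le5g/8$. For $d\le m$ we have $U^dw=g$. We also have $U^d\tilde v\ge3g/4$, because $\ell\ge w/2$ before the guess. Both approximations thus have a true error of at least $H/32$. For $d\ge m$ there are at least $\binom{2m-1}{m}\ge2^{m-1}$ different posteriors at depth $d$. In contrast, theorem 6 gives error $H/100$ with $d=O(\log^2m)$.

## 3. Computational aspects and additional remarks

Put $N:=J|S||A||E||\Theta|H$. A count table with given row sums has $J(|E|-1)$ free entries. So each polynomial in 2.3 has at most

$$D:=\binom{J(|E|-1)+d}{d}\le(J|E|)^d$$

coefficients. For $J=1$ this is exactly the number of count tables at depth $d$ in the backward induction for $U^d$.

The expectations in 2.2 involve far more tables, but they can be sampled. By an *operation* we mean an arithmetic operation, a comparison, a square root or a draw from a given finite distribution.

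**Theorem 8.** Let $0<\eta<1$. A randomized algorithm, using a number of operations polynomial in $N$, $T^J$, $D$ and $1/\eta$, produces a number $\hat v$ and a strategy $\pi$ such that, with probability at least $1-\eta$,

$$|\hat v-w_d|\le\eta,\qquad v(s_0,q,\pi)\ge w_d-H\Delta_d-\eta .$$

The expected number of operations for each action of $\pi$ is polynomial in the same quantities.

**Proof.** We use stochastic subgradients, with the standard analysis of Nemirovski et al. (2009).

*Preparation.* The values $v(s,\theta)$ are found by policy iteration in a number of operations polynomial in $N$ (Ye (2011)). For each $n,\theta$ we compute a basis $\{b_{n,\theta,l}\}$ of the polynomials of degree at most $d$ that is orthonormal for $\mathbf E_\theta$. The Gram–Schmidt procedure needs at most $D^2$ multinomial moments, which follow from the explicit factorial moments.

In the resulting orthonormal coordinates 2.3 reads $u_n(s)=\langle\chi_n(s),f\rangle$. The coordinates of $\chi_n(s)$ belonging to $(n,s)$ are $Q_n(\theta)b_{n,\theta,l}(C_n)/\sqrt{q(\theta)}$, and the others vanish. Since $Q_n(\theta)^2\le Q_n(\theta)$,

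$$\mathbf E\|\chi_n(s)\|^2\le\sum_{\theta,l}\mathbf E_\theta b_{n,\theta,l}^2\le|\Theta|D .$$

By 2.1 we can write $\varphi^f_n(s,a)=\alpha_n(s,a)+\langle\zeta_n(s,a),f\rangle$. Here $\alpha_n$ and $\zeta_n$ are explicit functions of $C_n$, with $0\le\alpha_n\le H$ and $\mathbf E\|\zeta_n\|^2\le4|S|^2|\Theta|D$.

Put $G:=3\Gamma\sqrt{|\Theta|D}$. One simulation of $Z$ and of $T$ values of each process gives the unbiased estimate

$$g(x):=\chi_0(s_0)+\sum_{n,s,a}x_n(s,a)\zeta_n(s,a)$$

of the gradient of $L(x,\cdot)$. Minkowski's inequality and $R\ge H$ give

**3.1.** $$\mathbf E\|g(x)\|^2\le G^2,\qquad H\sum_{n,s,a}\big(\mathbf E\,\varphi_n^f(s,a)^2\big)^{1/2}\le RG\quad(f\in\mathcal B).$$

*Iteration.* Let $K:=\lceil(8RG/\eta^2)^2\rceil$, $\gamma:=R/(G\sqrt K)$ and $f^1:=0$. For $j=1,\ldots,K$ let the weight $x^j$ equal $H$ where $\varphi^{f^j}>0$, and 0 elsewhere, including on tables of probability zero. It can be evaluated from $f^j$, and $L(x^j,f^j)=\Phi(f^j)$. Compute $g^j=g(x^j)$ from a fresh simulation, and let $f^{j+1}$ be the projection of $f^j-\gamma g^j$ on $\mathcal B$.

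Let $\bar f$ and $\bar x$ be the averages over $j\le K$. Let $\bar g^j$ be the mean of $g^j$ given the earlier simulations. By 2.4 and 2.6, $w_d$ lies between $\min_{\mathcal B}L(\bar x,\cdot)$ and $\Phi(\bar f)$. By convexity,

**3.2.** $$0\le\Phi(\bar f)-\min_{f\in\mathcal B}L(\bar x,f)\le\max_{f\in\mathcal B}\frac1K\sum_j\langle\bar g^j,f^j-f\rangle .$$

Summing the inequalities $\|f^{j+1}-f\|^2\le\|f^j-\gamma g^j-f\|^2$ gives, for all $f\in\mathcal B$,

$$\sum_j\langle g^j,f^j-f\rangle\le\frac{R^2}{2\gamma}+\frac\gamma2\sum_j\|g^j\|^2 .$$

The right side has mean at most $RG\sqrt K$. The sum $\sum_j\langle\bar g^j-g^j,f^j\rangle$ has mean zero. Since martingale differences are orthogonal, $R\|\sum_j(\bar g^j-g^j)\|$ has mean at most $RG\sqrt K$. So the difference in 3.2 has mean at most $2RG/\sqrt K\le\eta^2/4$. It exceeds $\eta/2$ with probability at most $\eta/2$.

*Output.* Let $\hat v$ be the estimate of $\Phi(\bar f)$ from $K$ new simulations. By 3.1 its standard deviation is at most $RG/\sqrt K$. So its error exceeds $\eta/2$ with probability at most $\eta/2$.

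If $\Delta_d>1$, any strategy will do. Otherwise put $\kappa:=\eta/(2RG)$, $x:=(1-\kappa)\bar x+\kappa H$ and $\pi:=\pi_x$. By 3.1, $|L(x,f)-L(\bar x,f)|\le\eta/2$ on $\mathcal B$. Theorem 6 ii) now gives the bound on the return.

To choose an action, draw a subtable of $M_n$ without replacement and a uniform action $a$. Accept $a$ with probability $x_n(s,a)/H$, evaluated at that subtable, and otherwise repeat both draws. The accepted action has exactly the distribution prescribed by $\pi_x$. The expected number of trials is at most $1/\kappa$. □

**Corollary 9.** Let $0<\varepsilon\le\frac12$. With probability at least $1-\varepsilon/2$ one can find $v(s_0,q)$ to within $\varepsilon H$, and an $\varepsilon H$-optimal strategy, in

$$(N/\varepsilon)^{O\left(J^2\varepsilon^{-2}(1+h)\log(2J|E|)\right)}$$

operations. For van Hee's model, with any $B$, this is at most $\exp O(\varepsilon^{-2}\log^3(N/\varepsilon))$.

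**Proof.** Take $\eta=\varepsilon/2$ and $d=\lceil cJ^2(1+h)\varepsilon^{-2}\log(N/\varepsilon)\rceil$. For a large absolute constant $c$ we have $\Delta_d\le\varepsilon/2$. Apply theorems 6 and 8. □

We next show that time polynomial in $N$ and $1/\varepsilon$ is not to be expected. The *randomized exponential time hypothesis* states that, for some $c>0$, no bounded-error algorithm decides 3-SAT with $n$ variables in time $O(2^{cn})$. In the next theorem the data are rational and time is measured in bit operations.

**Theorem 10.** Under this hypothesis no bounded-error algorithm finds $v(s_0,q)$ to within $\varepsilon H$ in time

$$\exp\Big(o\Big(\frac{\log^2(N/\varepsilon)}{(\log\log(N/\varepsilon))^2}\Big)\Big)$$

times a polynomial in the input length. This holds already for $J=1$ and $B=S$.

**Proof.** We adapt the sum-check protocol of Lund et al. (1992), and use a quadratic scoring rule to obtain truthful answers, as in Azar and Micali (2012). A posterior does not retain the order of the observations. We compensate by letting groups of variables move on different time scales. New symbols are local to this proof, and $m$ is large.

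*The counting problem.* By the sparsification lemma of Impagliazzo, Paturi and Zane (2001), the hypothesis also holds for formulas with linearly many clauses. Replace the occurrences of each variable by copies joined in a cycle of implications. It follows that satisfiability of CNF formulas with $m^2$ variables, each occurring at most three times, cannot be decided in time $2^{o(m^2)}$.

For such a formula, write literals as $z$ or $1-z$ and put

$$\Psi:=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }l\text{ of the clause}}(1-l)\Big).$$

This polynomial has degree at most 3 in each variable. Its sum $\Sigma$ over $\{0,1\}^{m^2}$ is the number of satisfying assignments. A nonzero $\Sigma\le2^{m^2}$ is not divisible by $m^2$ distinct primes from $[m^4,2m^4]$. So it suffices to decide, for a given prime $\rho$ in this interval, whether $\Sigma=0$ in $\mathbb F_\rho$.

*The schedule.* Split the variables into $m$ groups of size $m$. Stage $j=1,\ldots,m$ has one *report step* for each variable of group $j$, followed by $t_j:=m^{5(m-j+1)}$ *mixing steps*. After the last stage there is one report step for each occurrence of a variable in the formula, and then a *closing step*. Let $t^*$ be the total number of steps. Step $t=0,\ldots,t^*-1$ reads $Y_{t+1}$.

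For now let the $Y_t$ be independent with the following distribution $p_0$. For $z$ in group $j$ and $0\le b<\rho$, the outcome $(z,b)$, called a *hit* of $z$, has probability $m/(\rho t_j)$. The remaining mass is on a blank symbol. Let $F_z(t)$ be the sum of the numbers $b$ over the hits of $z$ among $Y_1,\ldots,Y_t$.

Call the sequence *good* if, for each $j$, every variable of group $j$ is hit in the mixing steps of stage $j$, and none is hit in the report steps of that stage or after that stage. The latter steps number at most $5m^2+2t_j/m^5$. So the sequence fails to be good with probability at most

$$m^2e^{-m}+\sum_j\frac{m^2}{t_j}\Big(5m^2+\frac{2t_j}{m^5}\Big)=O(1/m).$$

*The automaton.* It stores the time, a rejection flag and a *claim* $c\in\mathbb F_\rho$, initially 0. During stage $j$ it also stores a register $\sigma_z\in\mathbb F_\rho$ and a mark, initially absent, for each $z$ in group $j$.

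- In a report step for $z$ the action is an integer in $[0,\rho t^*]$, called *truthful* if it equals $F_z(t)$. Within a stage, its residue is loaded into $\sigma_z$.
- In a mixing step the action is a list of polynomials $g_z$ over $\mathbb F_\rho$ of degree at most 3, one for each $z$ in the group. The flag is raised unless $g_z(0)+g_z(1)=c$ for all unmarked $z$ and $g_z(\sigma_z)=c$ for all marked $z$. If the value read is $(z,b)$ with $z$ in the group, then $b$ is added to $\sigma_z$, $z$ is marked, and $c$ becomes $g_z(\sigma_z)$.
- After the last stage, $\Psi$ is evaluated from the reports, clause by clause, with two accumulators. In the closing step the automaton *accepts* if the result equals $c$ and the flag was never raised.

The automaton completes the schedule even after the flag is raised. It has $2^{O(m\log m)}$ states and actions.

Let $c^*$ be the sum of $\Psi$ over Boolean values of the variables not yet marked, with every other variable set to its current or last register value. Let $g_z^*$ be the same sum with $z$ left free. Initially $c^*=\Sigma$. On a good sequence with truthful reports, the final evaluation equals the final $c^*$.

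If $\Sigma=0$ in $\mathbb F_\rho$, then truthful reports and the actions $g_z^*$ keep $c=c^*$. They lead to acceptance with probability at least $2/3$.

Suppose $\Sigma\ne0$ in $\mathbb F_\rho$. While $c\ne c^*$, any list that passes the test has $g_z\ne g_z^*$ for all $z$ in the group. A hit makes $\sigma_z$ uniform, and then produces $c=c^*$ with probability at most $3/\rho$. Over all mixing steps this has probability at most $3m^3/\rho\le3/m$. So, for every strategy, acceptance with all reports truthful has probability at most $1/3$.

*The Bayesian model.* Let $\Theta$ consist of $0$ and the variables, with uniform prior. Put $\lambda:=1+1/(\rho t^*)$. Obtain $p_z$ from $p_0$ by multiplying the mass of each $(z,b)$ by $\lambda^b$, and then dividing all masses by the normalizing constant $\kappa_z\in[1,\lambda^\rho]$. The likelihood ratio of $p_z$ to $p_0$ after $t$ values is $l_{z,t}(F_z(t))$, where

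$$l_{z,t}(a):=\lambda^a\kappa_z^{-t}\in[e^{-1},e]\qquad(0\le a\le\rho t^*,\ t\le t^*).$$

For different integers $a$ these numbers have squared distance at least $\gamma:=(3\rho t^*)^{-2}$.

Define a score $\omega(s,a,\theta)\in[0,9]$. In a report step for $z$ at time $t$ it is $2l_{z,t}(a)$ if $\theta=z$, and $9-l_{z,t}(a)^2$ if $\theta=0$. In an accepting closing step it is $\gamma$ if $\theta=0$. In all other cases it is zero.

Let $\beta:=1-1/t^*$. Given $\theta$, each external value is a new symbol naming $\theta$ with probability $1-\beta$, and is drawn from $p_\theta$ otherwise. Until such a symbol appears, the state follows the automaton, and it is absorbed after the closing step. If $\theta$ is named at step $t$, the system enters a prize state with probability $\beta^{2(t^*-t)}\omega(X_t,A_t,\theta)/9$, and is absorbed otherwise. The prize state pays 1 and leads to absorption. There are no other rewards.

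Let $\mathbf E'_\theta$ refer to the automaton fed with independent values from $p_\theta$. Put $c_0:=(1-\beta)\beta^{2t^*+1}/(9|\Theta|)$. Changing measure to $p_0$ and completing the square gives

$$\frac{v(s_0,q,\pi)}{c_0}=\sum_{t,\theta}\mathbf E'_\theta\,\omega(X_t,A_t,\theta)=c_1+\mathbf E'_0\Big[\gamma1_{\text{accept}}-\sum_{\text{reports }(z,t)}\big(l_{z,t}(A_t)-l_{z,t}(F_z(t))\big)^2\Big],$$

where

$$c_1:=\sum_{\text{reports }(z,t)}\Big(9+\Big(\sum_y\frac{p_z(y)^2}{p_0(y)}\Big)^t\Big).$$

The expression in square brackets is nonpositive if any report is untruthful. Hence $v(s_0,q)/c_0-c_1$ is at least $2\gamma/3$ if $\rho$ divides $\Sigma$, and at most $\gamma/3$ otherwise. Accuracy $\varepsilon H=c_0\gamma/7$ separates the two cases.

The model, $c_0$ and $c_1$ can be written down in time $2^{O(m\log m)}$, and $N/\varepsilon=2^{O(m\log m)}$. An algorithm as in the statement, repeated to reduce its error probability, would therefore decide satisfiability in time $2^{o(m^2)}$. □

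Theorem 10 uses an accuracy that is inverse polynomial in $N$. We have not settled whether polynomial time is possible for fixed $\varepsilon$, nor the best dependence on $\varepsilon$.

Some restriction on $J$ in corollary 9 is necessary, by a standard reduction. Let $\theta$ be a random clause of a 3-CNF formula, and for each literal let a process reveal whether it belongs to $\theta$. The controller picks one literal of each variable in turn, and earns 1 per step after the first success. If $H$ is a large multiple of the number of variables, $v/H$ is close to the largest fraction of clauses that can be satisfied together. This fraction is NP-hard to approximate within a small constant (Håstad (2001)).

We close with a comparison. The successive approximations of Martin (1967) and van Hee (1976) enumerate posteriors, and their number can be exponential in $\min\{|E|,H\}$. Sparse sampling (Kearns, Mansour and Ng (2002)) takes time exponential in $H$. Grids on the set of posteriors (Lovejoy (1991), Arumugam and Singh (2022)) have size exponential in $|\Theta|$.

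The closest quasi-polynomial results require informative observations. Golowich, Moitra and Rohatgi (2022) assume an observability constant. Dobson, Jog and Shiu (2026) weaken this to a probability of decoding the hidden state from one observation, and the reciprocal of that probability enters their exponent. Chen, Daskalakis, Golowich and Rakhlin (2024) treat finitely many separated models. For separation $\delta$ in total variation, their exponent is governed by $\delta^{-2}\log(|\Theta|/\varepsilon)$.

Those results cover transition structures that ours does not. For van Hee's model, however, they give only exponential bounds in general: in remark 2.8 the decoding probability and the separation are both $O(1/m)$. To our knowledge, corollary 9 is the first subexponential bound for this model when $|S|$, $|A|$, $|E|$, $|\Theta|$ and $H$ all grow and no such condition is imposed.

## Literature

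Arumugam, D. and S. Singh (2022); Planning to the information horizon of BAMDPs via epistemic state abstraction, arXiv:2210.16872.

Axelrod, B., S. Garg, V. Sharan and G. Valiant (2020); Sample amplification: increasing dataset size even when learning is impossible, ICML, arXiv:1904.12053.

Axelrod, B., S. Garg, Y. Han, V. Sharan and G. Valiant (2022); On the statistical complexity of sample amplification, arXiv:2201.04315.

Azar, P.D. and S. Micali (2012); Rational proofs, STOC.

Chen, F., C. Daskalakis, N. Golowich and A. Rakhlin (2024); Near-optimal learning and planning in separated latent MDPs, arXiv:2406.07920.

Dembo, A., A. Kagan and L.A. Shepp (2001); Remarks on the maximum correlation coefficient, Bernoulli 7.

Desai, V.V., V.F. Farias and C.C. Moallemi (2012); Approximate dynamic programming via a smoothed linear program, Operations Research 60.

Dobson, O., V. Jog and C.H.M. Shiu (2026); Quasipolynomial-time planning for decodable POMDPs, arXiv:2611.09778.

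Efron, B. and C. Stein (1981); The jackknife estimate of variance, Annals of Statistics 9.

de Farias, D.P. and B. Van Roy (2003); The linear programming approach to approximate dynamic programming, Operations Research 51.

Golowich, N., A. Moitra and D. Rohatgi (2022); Planning in observable POMDPs in quasipolynomial time, arXiv:2201.04735.

Håstad, J. (2001); Some optimal inapproximability results, Journal of the ACM 48.

van Hee, K.M. (1976); Approximations in Bayesian controlled Markov chains, Memorandum COSOR 76-15, Eindhoven University of Technology.

Impagliazzo, R., R. Paturi and F. Zane (2001); Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63.

Kearns, M., Y. Mansour and A.Y. Ng (2002); A sparse sampling algorithm for near-optimal planning in large Markov decision processes, Machine Learning 49.

Lovejoy, W.S. (1991); Computationally feasible bounds for partially observed Markov decision processes, Operations Research 39.

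Lund, C., L. Fortnow, H. Karloff and N. Nisan (1992); Algebraic methods for interactive proof systems, Journal of the ACM 39.

Martin, J.J. (1967); Bayesian decision problems and Markov chains, Wiley.

Nemirovski, A., A. Juditsky, G. Lan and A. Shapiro (2009); Robust stochastic approximation approach to stochastic programming, SIAM Journal on Optimization 19.

Raghavendra, P. and N. Tan (2012); Approximating CSPs with global cardinality constraints using SDP hierarchies, SODA.

Schweitzer, P.J. and A. Seidmann (1985); Generalized polynomial approximations in Markovian decision processes, Journal of Mathematical Analysis and Applications 110.

Soheili, N., S. Nadarajah and B. Yang (2026); Weakly time-coupled approximation of Markov decision processes, arXiv:2603.12636.

Ye, Y. (2011); The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, Mathematics of Operations Research 36.
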